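# Lower Bounds for the Difference-of-Convex Algorithm under the Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Difference-of-Convex algorithm (DCA) minimizes $f=g-h$ by linearizing $h$ at an arbitrary subgradient. For subanalytic $f$ with a strongly convex component, a theorem of Le Thi, Huynh and Pham Dinh derives the convergence rate from the Fréchet Łojasiewicz exponent of $f$, provided that $g$ or $h$ has a locally Lipschitz gradient. We show that this statement fails when only $g$ is smooth, and we measure the failure. If $g$ is differentiable and strongly convex, every DCA sequence with objective values bounded below becomes, after adding one variable, a minimizing DCA sequence of a program with global exponent one half. We give planar semialgebraic programs with this exponent on which DCA with least-norm subgradients converges to a global minimizer at an arbitrarily slow polynomial rate, from an open set of starting points. We also give three conditions that restore the stated rates. Finally, we consider minima of two quadratics in $n\ge2$ variables, with $g$ smooth and one component strongly convex. Their exponent is one half everywhere, but the worst rate over all such programs and all choices of subgradients is exactly $k^{-1/(2\lfloor n/2\rfloor)}$. In this class, sublinear convergence occurs only towards points that are not Fréchet critical.

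**Keywords** Difference-of-Convex algorithm · Łojasiewicz exponent · Subanalyticity · Convergence rate · Lower bound · Piecewise quadratic programming

**Mathematics Subject Classification** 90C26 · 90C30 · 49J52

## 1 Introduction

A Difference-of-Convex (DC) program asks for the minimum of $f=g-h$, where $g$ and $h$ are convex. Its standard method, the DC algorithm (DCA) [2], replaces $h$ by an affine minorant at the current point and solves the resulting convex program. Any subgradient of $h$ may be used. This freedom matters in clustering, distance geometry and feasibility problems, where $g$ is often quadratic and $h$ is nonsmooth.

Building on [3,4], Le Thi, Huynh and Pham Dinh [1, Theorem 3.4] proved that bounded DCA sequences converge if $f$ is continuous and subanalytic, one component is strongly convex, and one component has a locally Lipschitz gradient. Their Theorem 3.5 expresses the rate through the Łojasiewicz exponent $\theta$ of $f$ at the limit, defined with the Fréchet subdifferential. For $\theta=1/2$, it asserts Root-linear (R-linear) convergence.

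When the smooth component is $g$, the proof in [1] applies the Łojasiewicz inequality to $-f$, although the statement refers to $f$. Calculus rules such as those of Li and Pong [5] supply the exponent of $f$. The purpose of this paper is to determine what that exponent says about DCA. We obtain the following results.

- If $g$ is differentiable and strongly convex, every DCA sequence with values bounded below occurs, in one more dimension, for an objective with global exponent $1/2$ (Theorem 3.1). Without subanalyticity, this exponent does not even force bounded sequences to converge (Corollary 3.1).
- Theorem 3.5 of [1] is false as stated. It fails in the plane for semialgebraic data, least-norm subgradients, an open set of starting points, and a limit that is a global minimizer (Theorem 3.2).
- For smooth $g$, its rates do hold with extreme subgradients, at strict local minimizers, and for almost every starting point when $h$ is strongly convex (Theorem 3.3).
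- For minima of two quadratics in $n\ge2$ variables, with $g$ smooth and one component strongly convex, the worst rate over all choices of subgradients is exactly $k^{-1/(2\lfloor n/2\rfloor)}$ (Theorems 4.2 and 4.3). Convergence to a Fréchet critical point is R-linear for any finite number of quadratic pieces (Theorem 4.1).

The convergence theorem of [1] and its rates for smooth $h$ are unaffected. Its rates for smooth $g$ are valid with the exponent of $-f$.

Several later analyses use other hypotheses: an inequality for the Clarke subdifferential [6], an inequality for a primal-dual function [7], or error bounds combined with modified algorithms [8]. The slow examples in [9,10] concern worst-case complexity without a Łojasiewicz hypothesis. We know of no earlier example that separates the exponent of $f$ from the rate of DCA under the assumptions of [1].

For a quadratic function on one quadric, the sharp exponents in the literature are at most $3/4$ in every dimension. They cover the sphere [11,13], global minimizers on the ball [12], and global or strict local minimizers on general quadrics [14]. We find that, at an arbitrary regular point of a general quadric, the sharp bound is $1-1/(2\lfloor n/2\rfloor+2)$ (Corollary 4.1).

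Our constructions borrow several ideas. The DC form of a squared distance goes back to Asplund [15]. The lifting adapts the representation of power diagrams as sections of Voronoi diagrams [16]. The degeneration of the generalized gradient of a distance function inside a cusp is familiar from the theory of $\mu$-reach [17], and spirals are the classical source of nonconvergence [18]. The quadratic example combines two canonical blocks of symmetric pencils [19], and its orbit is found by a covering argument of the kind used in [20].

Section 2 collects the tools. Section 3 contains the lifting theorem, the counterexamples and the positive results. Section 4 treats piecewise quadratic programs and generalized trust-region subproblems.

## 2 Preliminaries

Let $X=\mathbb R^n$ carry its Euclidean structure. All DC components in this paper are finite convex functions. We write $\rho(g)$ for the modulus of strong convexity of $g$, $g^*$ for its conjugate, and $\chi_C$ for the indicator function of a set $C$. The Fréchet subdifferential of $f$ at a point $x$ of its domain is

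$$\partial^Ff(x)=\{x^*:\ f(u)\ge f(x)+\langle x^*,u-x\rangle+o(\|u-x\|)\},$$

and $x$ is *Fréchet critical* if $0\in\partial^Ff(x)$.

Let $f=g-h$ with $g$ differentiable. Then

$$\partial^F(-f)(x)=\partial h(x)-\nabla g(x)\neq\emptyset. \tag{1}$$

A function is differentiable wherever both it and its negative have a Fréchet subgradient. Hence

$$\partial^Ff(x)=\begin{cases}\{\nabla g(x)-\nabla h(x)\},&\text{if $h$ is differentiable at $x$},\\ \emptyset,&\text{otherwise.}\end{cases} \tag{2}$$

**Definition 2.1** A number $\theta\in[0,1[$ is a *Łojasiewicz exponent* of $f$ at $\bar x$ if there are $L>0$ and a neighborhood $V$ of $\bar x$ such that, with $0^0=1$,

$$|f(x)-f(\bar x)|^\theta\le L\|x^*\|\qquad\text{for all }x\in V,\ x^*\in\partial^Ff(x). \tag{3}$$

This is the definition in [1], except that we also allow noncritical $\bar x$.

**Theorem 2.1** ([4, Theorem 3.1]) *A continuous subanalytic function on $X$ has a Łojasiewicz exponent at each of its Fréchet critical points.*

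The map in (1) has a closed graph. Near a point that is not Fréchet critical for $-f$, its values therefore stay away from $0$. Thus, if $f$ is subanalytic, $-f$ has an exponent at every point.

We use three standard facts from subanalytic geometry [21,22].

- Sets defined by first-order formulas from bounded subanalytic sets are subanalytic.
- A point in the closure of a subanalytic set is the endpoint of an analytic arc that otherwise lies in the set.
- A bounded function on $]0,\varepsilon[$ with subanalytic graph has a convergent Puiseux expansion at $0$.

We also need the Poincaré–Miranda theorem [23]: a continuous map $\Psi:[-1,1]^q\to\mathbb R^q$ has a zero if $\pm\Psi_i(\eta)\ge0$ whenever $\eta_i=\pm1$, for every $i$.

Finally, if $c,q>0$ and $0<t_k\to0$, then

$$t_{k+1}=t_k-(c+o(1))t_k^{q+1}\quad\Longrightarrow\quad t_k\sim(cqk)^{-1/q}, \tag{4}$$

because $t_{k+1}^{-q}-t_k^{-q}\to cq$.

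## 3 Convergence Analysis of DCA with a Smooth First Component

**DCA Scheme and the Rate Estimate**

For differentiable $g$, a DCA sequence is a sequence satisfying

$$y^k\in\partial h(x^k),\qquad \nabla g(x^{k+1})=y^k.$$

It follows the *least-norm rule* if each $y^k$ is the element of $\partial h(x^k)$ of smallest norm. With $\rho=\rho(g)+\rho(h)$, the subgradient inequalities for $g$ and $h$ give

$$f(x^k)-f(x^{k+1})\ge\frac\rho2\|x^{k+1}-x^k\|^2. \tag{5}$$

We refer to the following assumption.

**(S)** The function $g$ is differentiable with locally Lipschitz gradient, and $\rho>0$.

If (S) holds and $f$ is subanalytic, then every bounded DCA sequence converges [1, Theorem 3.4].

We say that a sequence $x^k\to x^\infty$ has *rate* $(R_\theta)$ if it is eventually constant when $\theta<1/2$, converges R-linearly when $\theta=1/2$, and satisfies

$$\|x^k-x^\infty\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)\quad\text{when }\theta>1/2.$$

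This implies the rates listed in [1, Theorem 3.5]. The next lemma isolates the argument of [1].

**Lemma 3.1** *Assume (S), and let a DCA sequence converge to $x^\infty$. Put*

$$\Delta_k=f(x^k)-f(x^\infty),\qquad v^k=\nabla g(x^k)-y^k,$$

*and let $\kappa>0$ be a Lipschitz constant of $\nabla g$ on a ball containing the sequence. Suppose that $\theta\in[0,1[$ and that, for some $k$, one has $\Delta_j^\theta\le L\|v^j\|$ whenever $j\ge k$ and $\Delta_j>0$. Then the sequence has rate $(R_\theta)$, and*

$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le\frac{2\kappa L}{\rho(1-\theta)}\Delta_k^{1-\theta}. \tag{6}$$

*Proof* By (5), $\Delta_j\ge0$, and the sequence is constant once $\Delta_j=0$. If $j\ge k$ and $\Delta_j>0$, then $\Delta_j^\theta\le\kappa L\|x^{j+1}-x^j\|$. Concavity and (5) give

$$\Delta_j^{1-\theta}-\Delta_{j+1}^{1-\theta}\ge(1-\theta)\Delta_j^{-\theta}(\Delta_j-\Delta_{j+1})\ge\frac{\rho(1-\theta)}{2\kappa L}\|x^{j+1}-x^j\|.$$

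Summing proves (6).

For the same indices, $\Delta_j-\Delta_{j+1}\ge c\Delta_j^{2\theta}$ with a constant $c>0$. If $\theta<1/2$, this is impossible for small positive $\Delta_j$. If $\theta=1/2$, it gives geometric decay. If $\theta>1/2$ and $\Delta_{j+1}>0$, it gives $\Delta_{j+1}^{1-2\theta}-\Delta_j^{1-2\theta}\ge(2\theta-1)c$ by convexity. The rates follow from (6), applied at each later index. □

By (1), $-v^k\in\partial^F(-f)(x^k)$, so any exponent of $-f$ can be used in the lemma. By (2), the inequality for $f$ does not apply to $v^k$ when $h$ has a kink at $x^k$.

**Lifting a DCA Sequence to a Program with Exponent One Half**

**Theorem 3.1** *Let $g$ be differentiable and strongly convex. Let $\{x^k\},\{y^k\}$ be generated by DCA for $f=g-h$, with $\ell:=\lim f(x^k)>-\infty$. Put $G(x,s)=g(x)+s^2/2$ and $\rho_0=\min\{\rho(g),1\}$. There is a finite convex function $H$ on $X\times\mathbb R$ such that $F=G-H$ has the following properties.*

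(i) *$\min F=0$, and $F(z)\le\|z^*\|^2/(2\rho_0)$ for all $z\in X\times\mathbb R$ and $z^*\in\partial^FF(z)$.*

(ii) *The sequences $\{(x^k,0)\},\{(y^k,0)\}$ are generated by DCA for $G-H$, and $F(x^k,0)=f(x^k)-\ell$.*

(iii) *If the original sequence follows the least-norm rule, so does the lifted one.*

(iv) *If $g$ and $h$ are semialgebraic, so is $H$.*

*Proof* The conjugate $g^*$ is finite and continuous, so

$$\Sigma=\{(y,\sigma):\ \sigma^2/2\ge h^*(y)-g^*(y)-\ell\}$$

is closed and nonempty. Define

$$H(z)=\max_{w\in\Sigma}\{\langle z,w\rangle-G^*(w)\},\qquad G^*(y,\sigma)=g^*(y)+\sigma^2/2. \tag{7}$$

Since $G$ is finite, $G^*$ grows superlinearly, and the maximum is attained. The function $H$ is convex, and (iv) is clear. Moreover $H\le G$, with equality at $\nabla G^*(w)$ for $w\in\Sigma$. Thus $\min F=0$.

Let $z^*\in\partial^FF(z)$, and let $w$ attain the maximum in (7). Then $w\in\partial H(z)$, so $z^*=\nabla G(z)-w$ by (2). The strong convexity of $G$ gives

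$$\begin{aligned}F(z)&=\sup_u\{G(z)-G(u)+\langle w,u-z\rangle\}\\&\le\sup_u\Big\{-\langle z^*,u-z\rangle-\frac{\rho_0}2\|u-z\|^2\Big\}=\frac{\|z^*\|^2}{2\rho_0}.\end{aligned}$$

This proves (i).

By the definition of $\Sigma$,

$$H(x,0)\le\sup_y\{\langle x,y\rangle-h^*(y)\}+\ell=h(x)+\ell. \tag{8}$$

Since $y^k=\nabla g(x^{k+1})$, Fenchel's inequality gives $h^*(y^k)-g^*(y^k)\ge f(x^{k+1})\ge\ell$. Choose $\sigma_k$ with $\sigma_k^2/2=h^*(y^k)-g^*(y^k)-\ell$. The points $(y^k,\pm\sigma_k)$ lie in $\Sigma$, and at $z=(x^k,0)$ both give the value $h(x^k)+\ell$ in (7).

Hence (8) is an equality at $x^k$, and both points belong to $\partial H(x^k,0)$. So does their midpoint $(y^k,0)=\nabla G(x^{k+1},0)$. This proves (ii).

If $(y,\sigma)\in\partial H(x^k,0)$, then (8) and its equality at $x^k$ imply $y\in\partial h(x^k)$. This proves (iii). □

It follows that subanalyticity in [1, Theorem 3.4] cannot be replaced by the Łojasiewicz inequality for $f$, even a global one with exponent $1/2$.

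**Corollary 3.1** *There is a finite convex function $H$ on $\mathbb R^3$ with the following properties. The function $F=\frac12\|\cdot\|^2-H$ has minimum $0$ and satisfies $F(z)\le\frac12\|z^*\|^2$ for all $z$ and all $z^*\in\partial^FF(z)$. DCA with the least-norm rule generates a bounded sequence whose limit points form a circle.*

*Proof* By Theorem 3.1, it suffices to find such a sequence for a planar program with $g=\frac12\|\cdot\|^2$ and $f\ge0$. For $k\ge k_0$, with $k_0$ large, put

$$x^k=\Big(1+\frac1{\log k}\Big)(\cos\log k,\ \sin\log k),\qquad d^k=x^{k+1}-x^k,\qquad c_k=\sum_{i\ge k}\|d^i\|^2.$$

The limit points form the unit circle. We have $kd^k=(-\sin\log k,\cos\log k)+o(1)$, so $c_k=O(1/k)$. We claim that

$$\|x^j-x^k\|^2>\|d^k\|^2+2\sum_{i=k+1}^{j-1}\|d^i\|^2\qquad(j\ge k+2). \tag{9}$$

If $j\le2k$, the directions of $d^k,\dots,d^{j-1}$ differ by at most $\log2+o(1)<\pi/2$. All their inner products are therefore positive, and $2\langle d^{i-1},d^i\rangle>\|d^i\|^2$. Expanding the left side proves (9). If $j>2k$, the left side is at least $(1/\log k-1/\log 2k)^2$, while the right side is $O(1/k)$. Thus (9) holds, with a positive margin independent of $j$.

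Define

$$f(x)=\inf_{j\ge k_0}\big\{\tfrac12\|x-x^j\|^2+c_j\big\}.$$

Then $h=g-f$ is a finite supremum of affine functions. At $x=x^k$, the term with $j=k+1$ equals $c_k-\frac12\|d^k\|^2$. The terms with $j\le k$ are at least $c_k$. By (9), the terms with $j\ge k+2$ also exceed it by a margin independent of $j$.

The terms are uniformly Lipschitz near $x^k$, so the index $k+1$ attains the infimum on a neighborhood of $x^k$. Hence $\partial h(x^k)=\{x^{k+1}\}$, as required. □

**A Semialgebraic Counterexample in the Plane**

Write $x=(t,s)\in\mathbb R^2$ and fix an integer $m\ge2$. Define

$$S=\{(\tau,\pm\tau^m):0\le\tau\le1\},\qquad h_0(x)=\max_{y\in S}\big\{\langle x,y\rangle-\tfrac12\|y\|^2\big\},$$

$$g(x)=\tfrac12\|x\|^2,\qquad h(x)=\max\{h_0(x),\,2t-6\}.$$

These functions are semialgebraic, and $(g,h)$ satisfies (S).

**Theorem 3.2** *For these data, the following statements hold.*

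(i) *The function $f=g-h$ is coercive, $\min f=f(0)=0$, and $f(x)\le\frac92\|x^*\|^2$ for all $x\in\mathbb R^2$ and $x^*\in\partial^Ff(x)$.*

(ii) *From every starting point in the open quadrant $\{t>|s|+6\}$, DCA with the least-norm rule converges to $0$, and*

$$\|x^k\|\sim\big(2m(m-1)k\big)^{-1/(2m-2)}.$$

(iii) *Add $\frac12\|x\|^2$ to both components, so that both are strongly convex. From every starting point $(t,0)$ with $0<t\le2$, DCA with the least-norm rule satisfies $\|x^k\|\sim(m(m-1)k)^{-1/(2m-2)}$.*

*Proof* With $p=(2,0)$, we have

$$f(x)=\min\big\{\tfrac12\operatorname{dist}(x,S)^2,\ \tfrac12\|x-p\|^2+4\big\}.$$

This gives coercivity and the minimum. Let $x^*\in\partial^Ff(x)$. By (2), $x^*=x-y$, where $y$ is the slope of any affine function attaining the maximum that defines $h(x)$. If $y\in S$, then $f(x)=\frac12\|x^*\|^2$. If $y=p$, then $2t-6\ge h_0(x)\ge0$. In that case $\|x^*\|\ge1$ and $f(x)=\frac12\|x^*\|^2+4\le\frac92\|x^*\|^2$. This proves (i).

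On the quadrant, $h_0(x)\le t+|s|<2t-6$, so $x^1=p$. Now let $x=(t,0)$ with $0<t\le2$. The piece $2t-6$ is inactive. The points of $S$ nearest to $x$ are $(\tau,\pm\tau^m)$, where $\tau\in\,]0,1[$ is the unique solution of

$$\tau+m\tau^{2m-1}=t.$$

The subdifferential $\partial h(x)$ is the segment joining these two points, and its least-norm element is $(\tau,0)$. Thus $x^k=(t_k,0)$ for $k\ge1$, with $t_{k+1}+mt_{k+1}^{2m-1}=t_k$. This positive sequence decreases to $0$, and (4) gives (ii).

In (iii), the same computation sends $(t,0)$ to $((t+\tau)/2,0)$. The conclusion follows from (4) with $c=m/2$. □

In Theorem 3.2, all assumptions of [1, Theorem 3.5] hold, and the limit is a Fréchet critical point with exponent $1/2$. The R-linear convergence asserted there fails. Since $m$ is arbitrary, no fixed polynomial rate can replace it.

**Cases in Which the Exponent of the Objective Suffices**

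**Theorem 3.3** *Assume (S). Let a DCA sequence converge to $x^\infty$, and let $\theta$ be a Łojasiewicz exponent of $f$ at $x^\infty$. The sequence has rate $(R_\theta)$ in each of the following cases.*

(i) *For all large $k$, $y^k$ is an extreme point of $\partial h(x^k)$.*

(ii) *$\rho(h)>0$, and $x^0$ lies outside a Lebesgue null set that depends only on $g$ and $h$.*

(iii) *The function $f$ is subanalytic, and $x^\infty$ is a strict local minimizer.*

*Proof* (i) The set $\partial h(x)$ is the convex hull of the compact set of limits of gradients of $h$ at points tending to $x$ [24, Theorem 25.6]. Every extreme point is therefore such a limit. Passing to the limit in (3) gives $\Delta_k^\theta\le L\|v^k\|$ for large $k$, and Lemma 3.1 applies.

(ii) The map $P=\nabla h^*\circ\nabla g$ is locally Lipschitz, and $x^k=P(x^{k+1})$. The set $Z$ where $h$ is not differentiable is null, and hence so is $\bigcup_{k\ge0}P^k(Z)$. If $x^0$ is outside this union, then $h$ is differentiable at every iterate, and (i) applies.

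(iii) Assume $x^\infty=0$ and $f(0)=0$. For small $r>0$, the function $\psi(r)=\min_{\|x\|=r}f(x)$ is positive and has a Puiseux expansion with leading term $ar^\gamma$, where $a,\gamma>0$. Let $x_r$ attain this minimum. Since $f\ge\psi(\|\cdot\|)$ with equality at $x_r$, we have $\psi'(r)x_r/r\in\partial^Ff(x_r)$. Then (3) gives $\gamma(1-\theta)\le1$. Consequently, for some $c>0$,

$$f(x)^{1-\theta}\ge c\|x\|\quad\text{near }0. \tag{10}$$

We next claim that, for some $C$,

$$f(x)\le C\|x\|\|v\|\quad\text{for $x$ near $0$ and }-v\in\partial^F(-f)(x). \tag{11}$$

Otherwise, the bounded subanalytic set

$$\{(x,v,\delta):\ \|x\|\le1,\ -v\in\partial^F(-f)(x),\ 0<\delta<1,\ \|x\|\|v\|<\delta f(x)\}$$

has a point $(0,\bar v,0)$ in its closure. Take an analytic arc $(x(s),v(s),\delta(s))$ in this set that tends to that point as $s\downarrow0$, and put $\zeta(s)=f(x(s))>0$.

By the Puiseux expansions, $s\zeta'(s)/\zeta(s)$ has a positive limit and $s\|x'(s)\|/\|x(s)\|$ is bounded. The number $-\langle v(s),x'(s)\rangle$ is a Fréchet subgradient of the differentiable function $-\zeta$, so $\zeta'(s)=\langle v(s),x'(s)\rangle$. Hence

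$$\zeta(s)=O(\|x(s)\|\|v(s)\|)=O(\delta(s)\zeta(s)),$$

which is impossible because $\delta(s)\to0$.

Inequalities (10) and (11) give $f(x)^\theta\le(C/c)\|v\|$ for small $x\ne0$. Lemma 3.1 completes the proof. □

**Remark 3.1** Theorem 3.2(ii) shows that $\rho(h)>0$ cannot be replaced by $\rho(g)>0$ in case (ii). It also shows that strictness cannot be dropped in case (iii), even at a global minimizer. Theorem 3.2(iii) shows that the null set in case (ii) is needed. Dimension two is the smallest possible, because a continuous subanalytic function of one variable is differentiable on a punctured neighborhood of each point.

## 4 Applications to Piecewise Quadratic Programs and Generalized Trust-Region Subproblems

The quadratic programs in [1, Sect. 4.2] have exponent $1/2$, and DCA with a smooth second component converges R-linearly on them. We now consider

$$f=\min\{f_1,\dots,f_p\}, \tag{12}$$

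where the $f_i$ are polynomials of degree at most two. A decomposition satisfying (S) is obtained by taking for $g$ a large multiple of $\|x\|^2$ and $h=\max_i(g-f_i)$.

Every Fréchet subgradient of $f$ is the gradient of an active piece. Hence $f$ has exponent $1/2$ at every point, by [1, Lemma 4.2]; see also [5, Corollary 5.2]. In contrast,

$$-\partial^F(-f)(x)=\operatorname{conv}\{\nabla f_i(x):\ f_i(x)=f(x)\}. \tag{13}$$

### 4.1 Fréchet Critical Limits

**Theorem 4.1** *Assume (S), with $f$ of the form (12). Every DCA sequence that converges to a Fréchet critical point of $f$ converges R-linearly.*

*Proof* Let the limit be $0$, with $f(0)=0$. Each piece active at $0$ majorizes $f$, so its gradient vanishes there. After discarding the other pieces and finitely many iterates, we may assume that all $f_i$ are quadratic forms. For $v$ in the set (13), Euler's identity gives

$$\langle v,x\rangle=2f(x). \tag{14}$$

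Near a point of the unit sphere where $f=0$, we use an exponent of $-f$, which exists by Sect. 2. Near any other point of the sphere, (14) bounds $\|v\|$ from below. Compactness and homogeneity now give $\theta\in[1/2,1[$ and $L>0$ such that

$$|f(x)|^\theta\le L\|x\|^{2\theta-1}\|v\|\qquad(x\ne0).$$

By Lemma 3.1, $R_k=\sum_{j\ge k}\|x^{j+1}-x^j\|$ is finite. We may assume that it is positive for all $k$. Since $\|x^j\|\le R_k$ for $j\ge k$, we can apply (6) with $LR_k^{2\theta-1}$ in place of $L$. This gives

$$R_k\le CR_k^{2\theta-1}\Delta_k^{1-\theta},$$

with $C$ independent of $k$. Hence $\|x^k\|\le R_k\le C'\Delta_k^{1/2}$. By (14), $2\Delta_k^{1/2}\le C'\|v^k\|$, and Lemma 3.1 applies with exponent $1/2$. □

### 4.2 The Exact Worst-Case Rate for Two Pieces

A limit of DCA satisfies $\nabla g(x^\infty)\in\partial h(x^\infty)$, but it need not be Fréchet critical. To treat all limits, we first prove an inequality for symmetric pencils.

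**Lemma 4.1** *Let $d\ge1$ be odd, let $A,B$ be real symmetric matrices of order $\nu\le d+1$, and let $I$ be a compact interval. There is $C>0$ such that*

$$|\langle Aw,w\rangle|\le C\|w\|^{1-1/d}\,\|(A+\mu B)w\|^{1+1/d}$$

*whenever $\mu\in I$ and $\langle Bw,w\rangle=0$.*

*Proof* By compactness and a shift of $\mu$, it suffices to treat $\mu$ near $0$. By restricting to the orthogonal complement of $\ker A\cap\ker B$, we may assume that this common kernel is trivial. By homogeneity, let $\|w\|=1$.

Put $M(\mu)=A+\mu B$. Symmetric Gaussian elimination over the ring of convergent power series gives

$$M(\mu)=P(\mu)^TD(\mu)P(\mu),\qquad D(\mu)=\operatorname{diag}(\sigma_1\mu^{m_1},\dots,\sigma_q\mu^{m_q},0,\dots,0),$$

where $P$ is analytic and invertible near $0$, $\sigma_j=\pm1$, and the $m_j$ are nonnegative integers. Indeed, at each step one pivots on a diagonal entry of least vanishing order among all entries. If the least order occurs only at off-diagonal positions $(i,j)$, one first adds row and column $j$ to row and column $i$. Square roots of positive units are absorbed into $P$.

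By the Cauchy–Binet formula, the least vanishing order of the $q\times q$ minors of $M$ is $\sum m_j$. These minors are polynomials of degree at most $q$, so

$$\sum_jm_j\le q\le\nu\le d+1. \tag{15}$$

Put $\varepsilon=\|M(\mu)w\|$, $c=P(\mu)w$ and $T_j=\sigma_jc_j^2\mu^{m_j}$. The norm of $c$ is bounded above and below by positive constants. We have

$$\langle Aw,w\rangle=\sum_jT_j,\qquad c_j\mu^{m_j}=O(\varepsilon). \tag{16}$$

The identity $0=\langle M'w,w\rangle=\langle D'c,c\rangle+2\langle Dc,P'w\rangle$ also gives

$$\sum_{m_j\ge1}m_j\sigma_jc_j^2\mu^{m_j-1}=O(\varepsilon). \tag{17}$$

Since $|\langle Aw,w\rangle|\le\varepsilon$, we may assume that $\varepsilon$ is small and positive. If $\mu=0$, then (16) gives the bound $O(\varepsilon^2)$. Otherwise write $|\mu|=\varepsilon^\omega$ with $\omega>0$. By (16),

$$|T_j|=O\big(\min\{|\mu|^{m_j},\varepsilon^2|\mu|^{-m_j}\}\big)=O\big(\varepsilon^{1+|1-\omega m_j|}\big).$$

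Call $j$ *resonant* if $|1-\omega m_j|<1/d$. Every nonresonant term is $O(\varepsilon^{1+1/d})$, so we may assume that a resonant index exists.

All resonant indices have the same exponent. Indeed, two resonant exponents $l<m$ would satisfy $(d-1)m<(d+1)l$. With (15), this gives

$$d(m-l)<m+l\le d+1.$$

If $m-l\ge2$, this is impossible. If $m-l=1$, then $m+l$ is odd and hence at most $d$, which is again impossible.

Let $m\ge1$ be the common resonant exponent. Multiplying (17) by $\mu$ shows that the sum of the resonant terms is $O(|\mu|\varepsilon+\varepsilon^{1+1/d})$. It remains to prove that $|\mu|^d=O(\varepsilon)$.

*Case 1* $m\le d-1$. Resonance gives $\omega>(1-1/d)/m\ge1/d$, as required.

*Case 2* $m\ge d$. We first show that $q=\nu$. Otherwise, (15) gives $\sum m_j=q=\nu-1$. Every minor of order $\nu-1$ is then a constant multiple of $\mu^{\nu-1}$, so $\operatorname{adj}M=\mu^{\nu-1}Z$ with a constant matrix $Z\ne0$. The identity $M\operatorname{adj}M=0$ gives $AZ=BZ=0$, although the common kernel is trivial.

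Thus $D$ has no identically zero diagonal entry. If every $m_j$ is at most $d$, then (16) and the lower bound on $\|c\|$ give $|\mu|^d=O(\varepsilon)$. Otherwise one exponent, say $m_1$, equals $d+1$, and all others vanish. Then $c_j=O(\varepsilon)$ for $j\ne1$, so $|c_1|$ is bounded below. Now (17) gives $|\mu|^d=O(\varepsilon)$. □

For the rest of the paper, put

$$N=2\lfloor n/2\rfloor+2.$$

**Theorem 4.2** *Let $n\ge2$, and suppose that $f$ coincides near $x^\infty$ with a minimum of two polynomials of degree at most two. Then $1-1/N$ is a Łojasiewicz exponent of $-f$ at $x^\infty$. Under (S), every DCA sequence converging to $x^\infty$ satisfies*

$$\|x^k-x^\infty\|=O\big(k^{-1/(2\lfloor n/2\rfloor)}\big).$$

*Proof* Assume $f(x^\infty)=0$. Let $x$ be near $x^\infty$, and let $v$ belong to the set (13). If only one piece is active at $x$, then $v\in\partial^Ff(x)$, and the inequality holds even with exponent $1/2$.

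Otherwise $v=\nabla f_1(x)+\mu\nabla(f_2-f_1)(x)$ for some $\mu\in[0,1]$. Choose symmetric matrices of order $n+1$ such that, identically in $x$ and with $w=(x,1)$,

$$\langle Aw,w\rangle=f_1(x),\qquad\langle Bw,w\rangle=f_2(x)-f_1(x).$$

At the point considered,

$$\langle Bw,w\rangle=0,\qquad(A+\mu B)w=\big(\tfrac12v,\ f(x)-\tfrac12\langle v,x\rangle\big).$$

Lemma 4.1 with $d=N-1$ gives $|f(x)|^{1-1/N}\le C(\|v\|+|f(x)|)$. For $x$ close to $x^\infty$, the last term is absorbed by the left side. This proves the first assertion, and Lemma 3.1 gives the rate. □

This rate is attained in every dimension.

**Theorem 4.3** *Let $n\ge2$ and $n'=2\lfloor n/2\rfloor$. There are a positive multiple $g$ of $\|x\|^2$, a maximum $h$ of two strongly convex quadratics on $\mathbb R^n$, and a DCA sequence for $g-h$, with suitably chosen subgradients, such that*

$$\|x^k\|\sim(n'k/3)^{-1/n'}.$$

*Proof* It suffices to treat $n=2r$. For odd $n$, one adds the same positive quadratic in a new variable to $g$ and $h$, and keeps that variable equal to zero.

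*Step 1: The program.* Put $x_0=1$. Let $\beta_i=r$ for even $i$ and $\beta_i=-(r+1)$ for odd $i$. Define

$$a(x)=\sum_{i=2}^n\beta_ix_ix_{n+2-i},\qquad b(x)=\sum_{i=0}^n\beta_ix_ix_{n-i},\qquad f=a-|b|. \tag{18}$$

The Hessians of $a$ and $b$ have norm at most $n+2$. Put

$$\alpha=\frac1{3(n+2)},\qquad g=\frac{\|x\|^2}{2\alpha},\qquad h=\max\{g-a+b,\ g-a-b\}.$$

Both pieces of $h$ are strongly convex. Also $\nabla a(0)=0$ and $\nabla b(0)=2re_n$, where $e_j$ denotes the $j$th coordinate vector.

The quadric $\mathcal M=\{b=0\}$ is the graph of a quadratic form in $x_1,\dots,x_{n-1}$. From a point $x\in\mathcal M$, the possible DCA steps are

$$x^+=x-\alpha\big(\nabla a(x)-\mu\nabla b(x)\big),\qquad|\mu|\le1. \tag{19}$$

Let $w(x)$ be the component of $\nabla a(x)$ tangent to $\mathcal M$. Near $0$, the implicit function theorem gives a smooth function $\tau(x)=O(\|w(x)\|^2)$ such that

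$$T(x):=x-\alpha w(x)+\tau(x)\nabla b(x)\in\mathcal M.$$

This step has the form (19), with $\mu\to0$ as $x\to0$. Hence every orbit of $T$ that stays near $0$ is a DCA sequence.

Let $\xi$ be smooth coordinates on $\mathcal M$, centered at $0$, whose differential at $0$ is an isometry. Let $\varphi(\xi)$ represent $a|_{\mathcal M}$. The induced metric is $I+O(\|\xi\|)$, and $\nabla\varphi(\xi)=O(\|\xi\|)$. Therefore $T$ takes the form

$$\xi^+=\xi-\alpha\nabla\varphi(\xi)+O(\|\xi\|\,\|\nabla\varphi(\xi)\|). \tag{20}$$

If $n=2$, then $\mathcal M=\{(t,t^2)\}$ and $\varphi(t)=t^4$. Thus $t^+=t-t^3/3+O(t^4)$, and (4) finishes the proof. Assume from now on that $r\ge2$.

*Step 2: Coordinates on the quadric.* We use

$$t=x_1,\qquad u=x_2,\qquad z_j=x_j-x_2x_{j-2}\quad(3\le j\le n-1).$$

For fixed $u$, the quadratic $\Lambda=a-ub$ agrees with $a$ on $\mathcal M$ and satisfies

$$\partial_j\Lambda(x)=2\beta_j(x_{n+2-j}-ux_{n-j})\qquad(2\le j\le n). \tag{21}$$

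These derivatives vanish at the point $\hat x$ given by $\hat x_{2i}=u^i$ and $\hat x_{2i+1}=tu^i$. Counting terms in (18) gives

$$a(\hat x)=r^2u^{r+1}-(r^2-1)t^2u^r,\qquad b(\hat x)=r(r+1)(u^r-t^2u^{r-1}).$$

The points $x$ and $\hat x$ have the same first two coordinates, and $\partial_n\Lambda(x)=0$. Hence

$$\Lambda(x)-\Lambda(\hat x)=\tfrac12\langle\nabla\Lambda(x)+\nabla\Lambda(\hat x),x-\hat x\rangle=\sum_{j=3}^{n-1}\beta_jz_{n+2-j}(x_j-\hat x_j).$$

Since $x_j-\hat x_j=z_j+u(x_{j-2}-\hat x_{j-2})$, we obtain

$$\varphi(t,u,z)=(r+1)t^2u^r-ru^{r+1}+\sum_{j=3}^{n-1}\beta_jz_jz_{n+2-j}+uQ(u,z), \tag{22}$$

where $Q$ is a quadratic form in $z$ with coefficients polynomial in $u$. After an orthogonal change of $z$, the sum in (22) becomes $\frac12\sum_i\lambda_iz_i^2$ with $|\lambda_i|\in\{n,n+2\}$. In particular, $0<\alpha|\lambda_i|\le1/3$.

*Step 3: Estimates in a thin region.* Put $\delta=u-t^2$, and consider the region

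$$0<t\le t_0,\qquad|\delta|\le t^{7/2},\qquad|z_i|\le t^{n+3/2}\ \text{ for all }i.$$

There $\|\xi\|=O(t)$, and (22) gives

$$\begin{aligned}\partial_t\varphi&=(n+2)t^{n+1}(1+O(t^{3/2})),\\ \partial_u\varphi&=-r(r+1)u^{r-1}\delta+O(t^{2n+3}),\\ \partial_{z_i}\varphi&=\lambda_iz_i+O(t^{n+7/2}).\end{aligned}$$

Thus $\|\nabla\varphi\|=O(t^{n+1})$. By (20), uniformly in the region,

$$\begin{aligned}t^+&=t-\tfrac13t^{n+1}+O(t^{n+2}),\\ \delta^+&=\big(1+\alpha r(r+1)u^{r-1}\big)\delta+O(t^{n+2}),\\ z_i^+&=(1-\alpha\lambda_i)z_i+O(t^{n+2}).\end{aligned} \tag{23}$$

Use the normalized variables $\eta=(\delta/t^{7/2},\,z/t^{n+3/2})\in[-1,1]^{n-2}$. Call the $\delta$-coordinate and the coordinates with $\lambda_i<0$ *expanding*, and call the others *contracting*. For small $t_0$, we have $0<t^+\le t-t^{n+1}/4$ and the following two properties.

(a) If $\eta_i$ is expanding and $\eta_i=\pm1$, then $\pm\eta_i^+\ge1$.

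(b) If $\eta_i$ is contracting, then $|\eta_i^+|\le1$.

For (a), the outward displacement in (23) is at least a positive multiple of $t^{n+3/2}$. It dominates the error $O(t^{n+2})$, and the region narrows as $t$ decreases. For (b), we use $0<1-\alpha\lambda_i<1$ and $t^+/t\to1$.

*Step 4: An orbit that stays in the region.* Fix $K\ge1$ and take unknowns $\eta^0,\dots,\eta^K\in[-1,1]^{n-2}$. Starting from $t_0$, define $t_{k+1}=t^+(t_k,\eta^k)$. These numbers lie in $]0,t_0]$ and depend continuously on the unknowns.

To an expanding unknown $\eta_i^k$, assign the function

$$\eta_i^+(t_k,\eta^k)-\eta_i^{k+1}\quad\text{if }k<K,\qquad\eta_i^K\quad\text{if }k=K.$$

To a contracting unknown $\eta_i^k$, assign the function

$$\eta_i^k-\eta_i^+(t_{k-1},\eta^{k-1})\quad\text{if }k>0,\qquad\eta_i^0\quad\text{if }k=0.$$

By (a) and (b), each function is nonnegative when its own unknown equals $1$, and nonpositive when that unknown equals $-1$. The Poincaré–Miranda theorem gives a common zero. This zero is an orbit of $T$ that stays in the region for $K$ steps.

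As $K\to\infty$, a subsequence of the initial vectors $\eta^0$ converges. By continuity, the orbit of the limit stays in the region forever. Along it, $t_k$ decreases to $0$ and $\|x^k\|\sim t_k$. The first line of (23) and (4) give $t_k\sim(nk/3)^{-1/n}$. □

**Remark 4.1** Adding $(\max\{\|x\|^2-1,0\})^2$ to $g$ makes this objective coercive. It preserves (S) and semialgebraicity, and changes nothing near the sequence. In agreement with Theorem 4.1, the limit is not Fréchet critical, since $\nabla b(0)\ne0$.

### 4.3 Generalized Trust-Region Subproblems

The same tools show what becomes of [1, Theorem 4.1] when the second-order condition is dropped and the sphere is replaced by an arbitrary quadric.

**Corollary 4.1** *Let $n\ge2$. Let $a,b$ be polynomials of degree at most two on $\mathbb R^n$, with $b(\bar x)=0$ and $\nabla b(\bar x)\ne0$. Then $1-1/N$ is a Łojasiewicz exponent of $a+\chi_{\{b=0\}}$ at $\bar x$. For every $n\ge2$, there is an example with a Fréchet critical point $\bar x$ at which no smaller exponent is valid.*

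*Proof* Near $\bar x$, the Fréchet subgradients are the vectors $\nabla a(x)+\mu\nabla b(x)$ with $\mu\in\mathbb R$. Only those of norm at most one need to be considered, and for these $\mu$ lies in a fixed compact interval. The argument of Theorem 4.2 applies with the matrices of $a-a(\bar x)$ and $b$.

For sharpness, let $n$ be even and use (18) with $\bar x=0$. On the curve $x=(t,t^2,\dots,t^n)$, substitution gives

$$b=0,\qquad a=t^{n+2},\qquad\nabla a-t^2\nabla b=(n+2)t^{n+1}e_1.$$

Hence (3) forces $\theta\ge(n+1)/(n+2)$. For odd $n$, add an unused variable to the example in dimension $n-1$. □

## 5 Conclusions

When only the first DC component is smooth, the Fréchet Łojasiewicz exponent of the objective does not determine the rate of DCA. Exponent $1/2$ is compatible with arbitrarily slow polynomial convergence to a global minimizer for semialgebraic data, and with nonconvergence for general data. The rates of [1] hold if one uses the exponent of $-f$, or under any of the conditions of Theorem 3.3. In practice, it suffices to select an extreme subgradient of $h$.

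For minima of two quadratics in $n\ge2$ variables, the worst rate under (S) is exactly $k^{-1/(2\lfloor n/2\rfloor)}$. Our example attaining it uses subgradients chosen to keep the iterates on the kink. The exact worst rate for three or more quadratic pieces is not determined here.
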